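# Directed Minimum Latency without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *directed minimum latency problem*, a vehicle leaves the root of an $n$-vertex asymmetric metric and must visit every vertex, keeping the sum of the arrival times as small as possible. Nagarajan and Ravi [10] showed that for $\Omega(\frac{1}{\log n})<\epsilon<1$ the problem has an $O(\frac{\rho+\log n}{\epsilon^3}\cdot n^\epsilon)$-approximation in time $n^{O(1/\epsilon)}$, where $\rho$ is the integrality gap of a relaxation of the asymmetric traveling salesman path problem. They deduced a polynomial time $O(n^{1/2+\epsilon})$-approximation for each fixed $\epsilon>0$.

We give a short, self-contained proof of a statement that implies both results: directed latency has a deterministic polynomial time $O(\log^2 n)$-approximation. Better ratios are known through LP rounding, and our contribution is the simplicity of the proof. It uses no linear program, splitting-off theorem or integrality gap bound. Its only subroutine is the Bellman–Ford test for a negative cycle.

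## 1 Introduction

The minimum latency problem asks for a route that minimizes the total waiting time of the customers. On symmetric metrics, Blum et al. [4] obtained a constant approximation ratio by concatenating tours of geometrically increasing length. On asymmetric metrics a return to the root can be arbitrarily expensive. An algorithm must therefore decide which vertices to serve at each time scale, and also ensure that the path for one scale can be joined cheaply to the next.

Nagarajan and Ravi [10] gave the first non-trivial approximation for the directed problem. They guess break-points on an optimal path and solve an LP that assigns the other vertices to segments. Their rounding uses splitting-off in Eulerian digraphs, together with LP-relative algorithms for the asymmetric traveling salesman problem (ATSP) and its path version (ATSP-path).

Three later papers improve the ratio. Friggstad, Salavatipour and Svitkina [7] obtained $O(\log n)$ in polynomial time. They round a latency LP using two theorems on weakened ATSP-path relaxations, both proved with splitting-off. Friggstad and Swamy [8] obtained a constant in time $n^{O(\log n)}$. Their reduction is short, but it rests on a time-indexed LP, splitting-off, and a substantial integrality gap theorem. Blauth and Mousavi [3] obtained a constant in polynomial time by strengthening that LP. Each of these proofs thus rounds an LP for latency by way of an LP for ATSP-path. The proof below needs neither LP.

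### 1.1 Problem Definition

The input is a set $V$ of $n\ge 2$ vertices, a root $r\in V$, and non-negative rational distances $d$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. We write $d(P)$ for the length of a path or cycle $P$. Skipping vertices of a walk (*short-cutting*) never increases its length. An *$r$-path* is a path that starts at $r$, and the *latency* of a vertex on it is the length of the prefix ending at that vertex. The goal is to find a spanning $r$-path of minimum total latency. We denote this minimum by $\mathsf{Opt}$.

Let $\rho$ be the integrality gap of the ATSP-path relaxation in [10]. This LP asks for a cheapest unit $s$–$t$ flow that sends at least $\frac23$ into every non-empty vertex set not containing $s$. We use nothing about $\rho$ except that $\rho\ge1$.

Logarithms are to base 2, and $H_n=1+\frac12+\dots+\frac1n$. We use one textbook fact [1]: in a digraph with rational arc lengths, the Bellman–Ford algorithm finds a simple cycle of negative length, or reports that none exists, in polynomial time.

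### 1.2 Results and Paper Outline

We reprove the main theorem of [10].

**Theorem 1 (Nagarajan and Ravi [10], Theorem 3)** *Let $\Omega(\frac1{\log n})<\epsilon<1$. Directed latency can be approximated within $O(\frac{\rho+\log n}{\epsilon^3}\cdot n^\epsilon)$ in time $n^{O(1/\epsilon)}$. For every fixed $\epsilon>0$, it can be approximated within $O(n^{1/2+\epsilon})$ in polynomial time.*

Both parts follow from a single polynomial time $O(\log^2 n)$-approximation (Theorem 2). In [10] the second part depends on a separate theorem, $\rho=O(\sqrt n)$, which we neither need nor reprove. We do not match the ratios of [3, 7, 8].

The algorithm (Section 2) keeps an estimate of each vertex's latency in an optimal solution. It tries to build a path that meets all estimates within a factor $O(\log n)$. If it fails, it obtains a list of small vertex sets, at least half of which contain an underestimated vertex. It raises the estimates on these sets and tries again. The sets come from a greedy algorithm for ATSP-path, which we analyze in Section 3.

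Several ingredients are borrowed.

- Geometric time scales go back to [4], and ending each scale at a distinguished vertex is used in [7, 8, 10].
- Blauth and Mousavi [3] also move hard-to-reach vertices to an earlier scale, and also exploit comparisons between $d(u,v)$ and $d(v,u)$.
- The accounting for the estimates is in the style of the local-ratio method of Bar-Yehuda and Even [2].
- The greedy algorithm of Section 3 and its interval-covering analysis are adapted from Chekuri and Pál [5], who build on Frieze et al. [6] and Kleinberg and Williamson [9].

What we add is the observation that the greedy analysis needs only three vertices at a time to lie on the comparison path, and a pivot rule that stitches the scales together. With these, raising estimates can take the place of the LPs.

## 2 The Directed Latency Algorithm

Fix an optimal path $\pi$, and let $\ell(v)$ be the latency of $v$ on $\pi$. Set $\alpha=40H_n$. The following lemma is proved in Section 3. A *list* may contain the same set more than once.

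**Lemma 1** *Given $R\subseteq V$ with $r\in R$, and $T>0$, we can compute in polynomial time either*

*(a) an $r$-path with vertex set $R$ and length at most $\alpha T$, or*

*(b) a non-empty list of at most $n$ subsets of $R$, each of size at most 3, such that every $r$-path in $V$ of length at most $T$ fully contains at most half of the listed sets.*

**Scaling:** If $\mathsf{Opt}=0$, then the relation $d(u,v)=0$ is a total preorder with $r$ as a least element, and sorting by it with $r$ first gives an optimal path. We test for this case first. Otherwise, the length $\delta$ of the longest arc of $\pi$ satisfies $0<\delta\le\mathsf{Opt}\le n^2\delta$. So $K\le\mathsf{Opt}\le 2K$ for one of the $O(n^2\log n)$ positive numbers $K=2^jd(u,v)$, where $0\le j\le 2\log n$ is an integer. We try each $K$ and multiply all distances by $n/K$. For the right choice,
$$n\le \mathsf{Opt}\le 2n,$$
which we assume from now on. Let $h=\lceil\log 2n\rceil$, so that $\ell(v)\le 2^h$ for all $v$.

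The algorithm maintains *estimates* $c(v)$, with $c(r)=0$ and $c(v)\ge1$ for $v\ne r$. A vertex $v$ is *underestimated* if $c(v)<\ell(v)$; the root never is. One *round* of the algorithm is as follows.

1. Set $R_h\leftarrow V$.
2. For $i=h,h-1,\dots,0$, do:

   (a) Apply Lemma 1 to $R_i$ with $T=2^i$. If it returns a list, add all pivots $p_j$ with $j>i$ to every set on the list, output the list, and stop. The round *fails*.

   (b) Otherwise let $P_i$ be the path returned. The *pivot* $p_i$ is the last vertex on $P_i$ with estimate at most $2^{i-1}$.

   (c) Set $R_{i-1}\leftarrow\{v\in R_i:\ c(v)\le 2^{i-1}\ \text{ or }\ d(p_i,v)>\alpha2^i\}$ and $B_i\leftarrow R_i\setminus R_{i-1}$.
3. Output the path $\tau$ that visits $r,B_0,B_1,\dots,B_h$ in turn, taking each $B_i$ in the order of $P_i$. The round *succeeds*.

Since $c(r)=0$, the root belongs to every $R_i$ and the pivots exist.

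### 2.1 Stitching the paths

**Claim 1** *If a round succeeds, then $\tau$ is a spanning $r$-path on which each vertex $v$ has latency at most $12\alpha\cdot c(v)$.*

**Proof:** A vertex $v$ after $p_i$ on $P_i$ has $c(v)>2^{i-1}$ and $d(p_i,v)\le d(P_i)\le\alpha2^i$, so it belongs to $B_i$. Hence every vertex of $R_{i-1}$ lies on $P_i$ no later than $p_i$. All non-root estimates exceed $\frac12$, so $p_0=r$ and $R_{-1}=\{r\}$. Thus $B_0,\dots,B_h$ partition $V\setminus\{r\}$, and $\tau$ is spanning.

Suppose $B_i\neq\emptyset$. Then $\tau$ enters $B_i$ by an arc $(u,w)$ with $u\in R_{i-1}$ and $w\in B_i$. We have $d(u,p_i)\le\alpha2^i$ because $u$ is no later than $p_i$ on $P_i$. We have $d(p_i,w)\le\alpha 2^i$ because $w\notin R_{i-1}$. So entering $B_i$ costs at most $2\alpha2^i$, and traversing it costs at most $d(P_i)\le\alpha2^i$. The latency of any $v\in B_i$ is therefore at most
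$$\sum_{j=0}^i3\alpha2^j<12\alpha\cdot2^{i-1}<12\alpha\cdot c(v).\qquad\blacksquare$$

### 2.2 Locating underestimated vertices

**Claim 2** *If a round fails, then each set on its output list has size at most $h+3$, and at least half of these sets contain an underestimated vertex.*

**Proof:** Suppose the round fails at index $i$. At most $h$ pivots have been chosen, which gives the size bound. Every output set contains all of these pivots, so we may assume that none of them is underestimated. We show the following for $j=h,h-1,\dots,i$:
$$\text{if } v\in R_j \text{ is not underestimated, then } \ell(v)\le2^j. \tag{1}$$
This holds for $j=h$ by the choice of $h$. Assume it holds for some $j>i$, and consider a vertex $v\in R_{j-1}$ that is not underestimated. If $c(v)\le2^{j-1}$, then $\ell(v)\le 2^{j-1}$. Otherwise $d(p_j,v)>\alpha2^j\ge\ell(v)$. So $v$ cannot come after $p_j$ on $\pi$, and
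$$\ell(v)\le\ell(p_j)\le c(p_j)\le2^{j-1}.$$
This proves (1).

Let $Q$ be the prefix of $\pi$ consisting of all vertices of latency at most $2^i$. By Lemma 1(b), at least half of the sets contain a vertex of $R_i$ that is not on $Q$. By (1), every such vertex is underestimated. $\blacksquare$

### 2.3 Raising the estimates

Start with $c(v)=1$ for all $v\ne r$, and run rounds until one succeeds. After each failed round, increase $c(v)$, for every $v\neq r$, by the fraction of the listed sets that contain $v$.

By Claim 2, each failed round adds at most $h+3$ to $\sum_v c(v)$. At least $\frac12$ is added to vertices that were underestimated in that round. On the other hand, a vertex $v$ receives at most $\ell(v)$ in total over the rounds in which it is underestimated: its estimate starts at 1, grows by at most 1 per round, and so is below $\ell(v)+1$ after the last such round. Hence the number of failed rounds is at most $2\sum_v\ell(v)=2\,\mathsf{Opt}\le4n$. In the successful round,
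$$\sum_v c(v)\le n+2(h+3)\,\mathsf{Opt}\le(2h+7)\,\mathsf{Opt}.$$
By Claim 1, the total latency of $\tau$ is at most $12\alpha(2h+7)\,\mathsf{Opt}=O(\log^2n)\cdot\mathsf{Opt}$.

For each choice of $K$ we run at most $4n+1$ rounds, and we return the best path found under the original distances. Claim 1 holds for every $K$, so all paths found are spanning. The estimates are integer multiples of $1/n!$ and are at most $4n+2$, so they have polynomial bit length. We have proved the following.

**Theorem 2** *Directed latency has a deterministic polynomial time $O(\log^2n)$-approximation algorithm.*

**Proof of Theorem 1:** For $0<\epsilon<1$ we have $n^\epsilon=e^{\epsilon\ln n}\ge\frac12(\epsilon\ln n)^2$, and so $\ln^2n\le 2n^\epsilon/\epsilon^3$. Since $\rho\geq 1$, the ratio in Theorem 2 is $O(\rho\cdot n^\epsilon/\epsilon^3)$ with an absolute constant. This is the form stated in the abstract of [10], and it is also $O(\frac{\rho+\log n}{\epsilon^3}\cdot n^\epsilon)$. The running time is a polynomial that does not depend on $\epsilon$, so it is within $n^{O(1/\epsilon)}$. The second part holds because $\log^2n=O(\sqrt n)$. $\blacksquare$

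## 3 Finding a short path or an obstruction

It remains to prove Lemma 1. Add a dummy end vertex $z$, with $d(v,z)=0$ for all $v\in V$. No arc leaves $z$. We maintain an $r$–$z$ path $P$ and a set $X\subseteq R$ of vertices waiting to be inserted into it.

For an arc $e=(a,b)$ of $P$, let $G_e$ be the complete loopless digraph on $X$ and one extra node, also called $e$. Arcs within $X$ keep their lengths, and for $x\in X$ we set $d(e,x)=d(a,x)$ and $d(x,e)=d(x,b)$. A cycle through the node $e$ is thus a detour from $a$ to $b$ through vertices of $X$. We write $|C|$ for the number of nodes on a simple cycle $C$.

1. Set $P\leftarrow(r,z)$ and $X\leftarrow R\setminus\{r\}$.
2. While $X\ne\emptyset$, do:

   (a) Set $\mu\leftarrow20T/|X|$. Search the graphs $G_e$ for a simple cycle $C$ with $d(C)<\mu|C|$. If there is none, stop; the algorithm is *stuck*.

   (b) If $C$ contains the node $e$, replace the arc $e$ of $P$ by the corresponding detour, and remove the inserted vertices from $X$.

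   (c) Otherwise set $C$ aside, and remove all but one of its vertices from $X$. The remaining vertex is the *representative* of $C$.
3. Take the cycles that were set aside in reverse order, and splice each into $P$ at its representative, short-cutting the second visit to that vertex. Delete $z$ and output $P$.

Step 2a is a search for a negative cycle after subtracting $\mu$ from every arc length. Each iteration shrinks $X$, so the algorithm runs in polynomial time.

**Claim 3** *If the algorithm does not get stuck, it outputs an $r$-path with vertex set $R$ and length at most $40H_n\cdot T$.*

**Proof:** The representative of a cycle eventually leaves $X$, either by insertion into $P$ or as part of a later cycle. So it is already on $P$ when Step 3 needs it, and the output has vertex set $R$.

Each chosen cycle $C$ adds at most $d(C)<\mu|C|$ to the final length, and removes $|C|-1\ge|C|/2$ vertices from $X$. It can therefore be paid for by charging $2\mu=40T/|X|$ to each vertex removed. The $j$-th last vertex to be removed leaves in an iteration that starts with $|X|\ge j$. So the charges sum to at most $40H_n\cdot T$. $\blacksquare$

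Now suppose that the algorithm is stuck. For each $x\in X$, let $a_x$ be the last vertex $a\ne z$ on $P$ such that $a=r$ or $d(a,x)\le d(x,a)$. Let $b_x$ be its successor on $P$. Then
$$\big(a_x=r\ \text{ or }\ d(a_x,x)\le d(x,a_x)\big)\quad\text{and}\quad\big(b_x=z\ \text{ or }\ d(x,b_x)<d(b_x,x)\big).\tag{2}$$
We output the list of sets $Z_x=\{a_x,x,b_x\}\setminus\{z\}$, one for each $x\in X$.

**Claim 4** *Every $r$-path $Q$ of length at most $T$ contains $Z_x$ for at most half of the vertices $x\in X$.*

**Proof:** Call $x\in X$ *good* if $Q$ contains $Z_x$, and suppose that more than $|X|/2$ vertices are good. For each good $x$, let $I_x$ be the minimal subpath of $Q$ containing $Z_x$.

Choose an inclusion-minimal family of these subpaths that covers all good vertices. If three subpaths of $Q$ share a vertex, one of them lies in the union of the other two. So each vertex of $Q$, and hence each arc, lies in at most two members of the family. The members thus have total length at most $2T$, and together they contain more than $|X|/2$ vertices of $X$. By averaging, some member $I=I_x$, containing $k\ge1$ vertices of $X$, satisfies
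$$d(I)\le \frac{4T}{|X|}\cdot k=\frac{\mu k}{5}.$$

Any two vertices $u,v$ of $I$ satisfy $\min\{d(u,v),d(v,u)\}\le d(I)$. So (2) gives
$$d(a_x,x)\le d(I)\qquad\text{and}\qquad d(x,b_x)\le d(I).$$
If $a_x=r$, the first inequality holds because $r$ precedes $x$ on $I$. If $b_x=z$, the second holds because $d(x,z)=0$.

The first vertex $f$ and the last vertex $g$ of $I$ both belong to $\{a_x,x,b_x\}$. By the triangle inequality, $d(a_x,f)\le2d(I)$ and $d(g,b_x)\le2d(I)$. Walk from $a_x$ to $f$, then along $I$ to $g$, and then to $b_x$. This walk has length at most $5d(I)\le\mu k$. Short-cutting its interior to the $k$ vertices of $X$ gives a cycle $C$ in $G_e$, for $e=(a_x,b_x)$, with $|C|=k+1$ and $d(C)\le\mu k<\mu|C|$. So the algorithm was not stuck, a contradiction. $\blacksquare$

Claims 3 and 4 prove Lemma 1.
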